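# ERROR BOUNDS FOR THE ERLANG FIXED POINT IN LOSS NETWORKS WITH MOBILE CUSTOMERS

Claude

*Autonomous unpublished manuscript*

This paper considers Markovian networks in which customers of several classes move between finite capacity nodes, use one unit of capacity at a time and are lost on entering a full node. The stationary blocking probabilities are compared with the Erlang fixed point approximation, the error being averaged over calls. If dwell rates depend only on the node, the error is $O(\sqrt{\delta})$ for all capacities, where $\delta$ is the largest routing probability. It is $O(\delta)$, which is optimal, if incoming traffic is spread out to the same degree. If dwell rates depend only on the node or only on the customer, the error is $O(N^{-1/4})$ for all routings, where $N$ is the mean traffic per node. The constants are explicit. They depend only on the probability that a call ends before its next move, the ratio of the extreme exit rates and the largest predicted blocking probability. They do not depend on the topology or on the numbers of nodes and classes. Without a condition on dwell rates, both bounds fail.

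**1. Introduction.** Loss networks with routing were introduced by Antunes, Fricker, Robert and Tibi [1] as a model of cellular systems. They have two features.

1. A node holds a bounded number of customers, and a customer who finds it full is lost.
2. An accepted customer may later move to another node, where it must be accepted again.

The invariant distribution has no product form in general. In practice, blocking probabilities are computed as if the handoffs into each cell formed a Poisson process. Each cell is then an Erlang queue, and the offered loads solve a system of equations, the *Erlang fixed point*. See Hong and Rappaport [8], and Sidi and Starobinski [14] for refinements. The purpose of this paper is to bound the error made by this procedure in a given finite network.

*The two regimes.* The approximation is expected to be good when nodes are large, or when each node exchanges customers with many others. The usual justification is to derive a limiting dynamical system and to show that it has a globally attracting equilibrium. That method needs a limiting structure, which a general network lacks. Its nodes may all be different, and it may have more classes than customers, so that no class obeys a law of large numbers. Moreover, the natural fixed point map is not a contraction; see Section 4.3 of [1]. Here the invariant distribution is studied directly, and no limit is taken.

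*Related work.* For a fixed network under Kelly's scaling, [1] obtains a fluid limit and shows that it has one equilibrium point. A remark in [1] identifies this point with the limiting stationary blocking probabilities, but the convergence of trajectories to it is not proved there. In [2], the same authors consider identical nodes on a complete graph. For unit capacity requirements they prove that the invariant distribution is asymptotically of product form, without a rate. Their Lyapunov function relies on the symmetry of the network.

For classical loss networks with fixed routes, which are reversible, asymptotic exactness of the Erlang fixed point is due to Kelly [9] for large capacities, and to Whitt [16] and Ziedins and Kelly [19] for symmetric networks with diverse routing. See [18] for a survey. Brightwell and Luczak [5] treat a nonreversible model of alternative routing on the complete graph, in certain ranges of the load.

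Relative entropy has been used as a Lyapunov function for networks by Bramson [4], Zachary [17] and Tibi [15]. Two further ideas are borrowed here.

- Sharp mean field estimates can be obtained by comparing the marginals of nested sets of particles. This is due to Lacker [10], and to Lacker, Yeung and Zhou [11] for nonexchangeable diffusions; see also Grass [6]. The time-uniform estimates of [11] require a sufficiently weak interaction. No such condition is needed below.
- Conditioning on a random sample makes the remaining correlations small. This appears in Montanari [12] and in Raghavendra and Tan [13].

*Results of the paper.* All times are exponential and each customer requires one unit of capacity. Let $\mathcal E$ be the error in the blocking probabilities, summed over the attempts to enter a node and divided by the number of calls. The constants below depend on three numbers only: the least probability $\eta>0$ that a call ends before its next move, the ratio $\Gamma$ of the extreme exit rates, and the least predicted acceptance probability $\tau$.

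Suppose first that dwell rates depend only on the node. Routes and call durations may depend on the class. Theorem 1 gives
$$\mathcal E=O\big(\sqrt{\delta(\delta+\delta^*)}\big).$$
Here $\delta$ is the largest probability of moving to a given node, and $\delta^*\le1$ is the largest share of a predicted stream that comes from a single node. Theorem 2 adds that, for small $\delta$ and bounded traffic per node, a typical node is nearly Erlang distributed and nearly independent of a sparse random sample of the others.

Suppose next that dwell rates depend only on the node or, as in [1], only on the customer. Theorem 3 gives
$$\mathcal E=O(N^{-1/4}),$$
where $N$ is the mean traffic per node. The routing is arbitrary, and there may be any number of classes.

These bounds are averages, and nothing is claimed for each individual node. The exponent $1/4$ is not claimed to be optimal. Whether Theorem 1 extends to customer-dependent dwell rates is left open.

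Section 2 describes the model. Section 3 deals with diverse routing and Section 4 with large traffic. Section 5 shows that the order $\delta$ is attained, and that some condition on dwell rates is necessary. The proofs rest on:

- the entropy balance of a partial observation of the network, namely a random set of nodes in Section 3 and a random set of customers in Section 4;
- differentiation with respect to the density of the observation, which controls the correlations;
- an inequality for a single Erlang queue, proved in the Appendix.

**2. The stochastic model.** There is a set $I$ of $n$ nodes, and node $i$ has an integer capacity $c_i\ge1$. A customer has one of finitely many *types*. Each type $s$ is attached to a node $i(s)$. We write $s\in i$ if $i(s)=i$, and $s\in S$ if $i(s)$ belongs to a set of nodes $S$. In [1] a type is a pair formed by a node and a class. It may also record the nodes already visited.

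- *Arrivals.* New customers of type $s$ arrive as a Poisson process with rate $\lambda_s\ge0$. The total rate is $\Lambda=\sum_s\lambda_s>0$.
- *Call duration.* The call of a type $s$ customer ends at rate $\mu_s>0$.
- *Dwell time and routing.* At rate $\gamma_s\ge0$, a type $s$ customer leaves its node. It attempts to become a type $t$ customer with probability $p(s,t)$, and quits the network with the remaining probability. If $i(s)=i(t)$, then $p(s,t)=0$.
- *Capacity requirements.* A customer occupies one unit of capacity. A new or moving customer is lost if the node it tries to enter is full.

All clocks and routing choices are independent. Put
$$d_s=\gamma_s+\mu_s,\qquad q(s,t)=\gamma_sp(s,t).$$
Types that no customer can reach are discarded. The unit of time is chosen so that $\min_sd_s=1$, and
$$\Gamma=\max_sd_s,\qquad \eta=\min_s\mu_s/d_s.$$
Two conditions on dwell rates will be considered.

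**(H1)** $\gamma_s=\gamma_t$ whenever $i(s)=i(t)$.

**(H2)** $\gamma_s=\gamma_t$ whenever $p(s,t)>0$.

The model of [1], with positive call termination rates, satisfies (H2). It also satisfies (H1) if its classes have a common dwell rate.

*Notation.* A state is a vector $z=(z_s)$ of numbers of customers. Let $\chi_i(z)$ be the indicator that node $i$ is not full, and put $\chi_t=\chi_{i(t)}$. With $e_t$ the unit vectors and $\nabla_tg(z)=g(z+e_t)-g(z)$, the generator is
$$
\Omega g(z)=\sum_t\lambda_t\chi_t(z)\nabla_tg(z)+\sum_{s,t}q(s,t)z_s\chi_t(z)\nabla_tg(z-e_s)-\sum_sd_sz_s\nabla_sg(z-e_s).\tag{1}
$$
The empty state can be reached from every state, so there is a unique invariant distribution $\pi$. Its support $\mathcal X$ is stable under the transitions, and in particular under the removal of a customer.

Let $X$ have law $\pi$. Write $X_i$ for its restriction to node $i$, $|X_i|$ for the number of customers there, and $X_S$ for its restriction to $S\subset I$. Define
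$$\bar x_s=\mathbb EX_s,\qquad \bar A_t=\lambda_t+\sum_s\bar x_sq(s,t),\qquad \bar B_t=1-d_t\bar x_t/\bar A_t.$$
Attempts of type $t$ occur at rate $\bar A_t$ and succeed at rate $d_t\bar x_t$. Thus $\bar B_t$ is their stationary blocking probability.

*The Erlang fixed point.* Let $\operatorname{Erl}(a,c)=(a^c/c!)/\sum_{k\le c}a^k/k!$. The fixed point equations are
$$
\begin{gathered}
A_t=\lambda_t+\sum_sx_sq(s,t),\qquad a_t=A_t/d_t,\qquad x_t=\tau_{i(t)}a_t,\\
\tau_i=1-\operatorname{Erl}\Big(\sum_{s\in i}a_s,\,c_i\Big).
\end{gathered}\tag{2}
$$
Given $(\tau_i)\in[0,1]^I$, the first line has a unique solution, which is continuous in $(\tau_i)$. Hence (2) has a solution by Brouwer's theorem. In the model of [1] it is unique, by Lemma 1 of [1] and the monotonicity of Erlang's formula and of the carried load. Uniqueness will not be used.

Fix any solution of (2). All $a_s$ and $\tau_i$ are positive. Put $\tau=\min_i\tau_i$ and
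$$\mathcal E=\frac1\Lambda\sum_s\bar A_s\,\big|\bar B_s-(1-\tau_{i(s)})\big|.$$
Let $\nu_i$ be the law of independent Poisson variables with means $(a_s,s\in i)$, conditioned to have sum at most $c_i$. The classical bounds
$$\frac c{a+c}\le1-\operatorname{Erl}(a,c)\le\frac ca\tag{3}$$
show that $\tau$ is bounded below whenever loads are at most a fixed multiple of capacities.

*Weights.* If (H1) holds, let $\kappa_i=\min_{s\in i}d_s$. If only (H2) holds, let $\kappa_i=1$. Write $\kappa_s=\kappa_{i(s)}$. In both cases
$$1\le\kappa_s\le d_s,\qquad \sum_tq(s,t)\frac{\kappa_t}{d_t}\le(1-\eta)\kappa_s.\tag{4}$$
Under (H1), this follows from $\gamma_s\le(1-\eta)\kappa_s$. In the other case, the sum equals $\sum_tp(s,t)\gamma_t/d_t\le1-\eta$.

*Relative entropy.* For $u,v\ge0$, let
$$H(u|v)=u\log(u/v)-u+v,\qquad h(u)=H(u|1),$$
with $H(0|v)=v$ and $H(u|0)=+\infty$ for $u>0$. The function $H$ is convex and positively homogeneous, hence subadditive. It satisfies
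$$H(u|v)=\sup_{\alpha\in\mathbb R}\{\alpha u-v(e^\alpha-1)\},\qquad (u-v)^2\le2(u+v)H(u|v).\tag{5}$$
By the Cauchy–Schwarz inequality, nonnegative random variables $U_s,V_s$ therefore satisfy
$$\Big(\sum_s\mathbb E|U_s-V_s|\Big)^2\le2\sum_s\mathbb E(U_s+V_s)\ \sum_s\mathbb EH(U_s|V_s).\tag{6}$$
The quantity to be estimated in the next two sections is
$$\Delta=\sum_s\kappa_sH(\bar x_s|x_s).$$

LEMMA 1. *Assume* (H1) *or* (H2). *Then $\sum_sA_s$ and $\sum_s\bar A_s$ are at most $\Lambda/\eta$, and*
$$\mathcal E\le4\sqrt{\frac{\Gamma\Delta}{\eta\Lambda}}.$$

PROOF. Since $\sum_tq(s,t)\le(1-\eta)d_s$ and $d_sx_s\le A_s$, one has $\sum A_s\le\Lambda+(1-\eta)\sum A_s$. The same argument applies to $\bar A$. For $s\in i$,
$$\bar A_s\big(\bar B_s-(1-\tau_i)\big)=\tau_i(\bar A_s-A_s)-d_s(\bar x_s-x_s).$$
Also $\sum|\bar A_s-A_s|\le\sum d_s|\bar x_s-x_s|$. Hence $\Lambda\mathcal E\le2\sum d_s|\bar x_s-x_s|$. By (6) and $d_s\le\Gamma\kappa_s$, the last sum is at most $(4\Lambda\Gamma\Delta/\eta)^{1/2}$. □

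**3. Diverse routing.** Condition (H1) is assumed throughout this section. The concentration of the routing is measured by
$$\delta=\max_{s,i}\sum_{t\in i}p(s,t),\qquad \delta^*=\max_{j,t}\frac1{A_t}\sum_{s\in j}x_sq(s,t),\qquad \varepsilon=\sqrt{\delta(\delta+\delta^*)}.$$
Both $\delta$ and $\delta^*$ are at most 1, so $\varepsilon\le\sqrt{2\delta}$. If $\delta=0$, the nodes are independent Erlang queues and the approximation is exact. Assume from now on that $\delta>0$.

3.1. *Observing a set of nodes.* For $z\in\mathcal X$, let
$$\xi_s(z)=\frac{(z_s+1)\pi(z+e_s)}{a_s\pi(z)}.$$
This vanishes if node $i(s)$ is full. Since $\mathcal X$ is stable under removals, every function $g$ satisfies
$$\mathbb E[X_sg(X-e_s)]=a_s\mathbb E[\xi_s(X)g(X)].\tag{7}$$
For $S\subset I$ and a type $s$ of node $j$, define
$$u_s^S=\mathbb E[\xi_s(X)\mid X_S],\qquad b_s^S=\begin{cases}\chi_j(X),&j\in S,\\ \tau_j,&j\notin S,\end{cases}\qquad K_s(S)=a_s\mathbb EH(u^S_s|b^S_s).$$
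If $\pi$ were the product of the $\nu_i$, then $u_s^S$ would equal $b_s^S$. When $j\notin S$, identity (7) gives $a_su_s^S=\mathbb E[X_s|X_S]$, so that
$$K_s(S)=\mathbb EH\big(\mathbb E[X_s|X_S]\,\big|\,x_s\big).\tag{8}$$
When $j\in S$, one has $K_s(S)=a_s\mathbb E[\chi_jh(u_s^S)]$, a discrete Fisher information.

LEMMA 2 (Monotonicity). *Let $i\notin S$ and $S'=S\cup\{i\}$.*

1. *If $s\notin i$, then $K_s(S')\ge K_s(S)$.*
2. *One has $\sum_{s\in i}K_s(S')\ge\sum_{s\in i}K_s(S)$.*

PROOF. For $s\notin i$, one has $b_s^{S'}=b_s^S$ and $u_s^S=\mathbb E[u_s^{S'}|X_S]$. The first claim is then Jensen's inequality.

For the second, fix real numbers $(\alpha_s,s\in i)$ and let $\varphi_s$ be the functions given by Proposition A.1 for node $i$. Using (5), then (7), then that proposition,
$$
\begin{aligned}
\sum_{s\in i}a_s\mathbb E\big[H(u_s^{S'}|\chi_i)\,\big|\,X_S\big]
&\ge\sum_{s\in i}a_s\mathbb E\big[u_s^{S'}\varphi_s(X_i)-\chi_i(e^{\varphi_s(X_i)}-1)\,\big|\,X_S\big]\\
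&=\sum_{s\in i}\mathbb E\big[X_s\varphi_s(X_i-e_s)-a_s\chi_i(e^{\varphi_s(X_i)}-1)\,\big|\,X_S\big]\\
&\ge\sum_{s\in i}\big(\alpha_s\mathbb E[X_s|X_S]-x_s(e^{\alpha_s}-1)\big).
\end{aligned}
$$
Take the supremum over $(\alpha_s)$ for each value of $X_S$, and then the expectation. The claim follows from (5) and (8). □

The next proposition is where the invariance of $\pi$ is used. Let
$$W_t(S)=\frac1{A_t}\sum_{s\in S}a_sq(s,t).$$

PROPOSITION 1 (Entropy balance of a set of nodes). *For every $S\subset I$,*
$$\Big(1-\frac\eta2\Big)\sum_{t\in S}d_tK_t(S)\le\sum_{t\in S}\Big(\sum_sq(s,t)K_s(S)+\frac{A_t+\bar A_t}\eta\,W_t(S)^2\Big).\tag{9}$$

PROOF. The superscript $S$ is omitted. Define $X_S$-measurable variables $v_t$ and $\sigma_t$ by
$$A_tv_t=\lambda_t+\sum_sq(s,t)a_su_s,\qquad A_t\sigma_t=\lambda_t+\sum_sq(s,t)a_sb_s.$$
Let $g$ be a function of $X_S$. If $q(s,t)>0$, then $\chi_t(z)=\chi_t(z-e_s)$. Hence the relation $\mathbb E\Omega g(X)=0$, together with (1) and (7), gives
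$$\sum_{t\in S}A_t\mathbb E[(\chi_tv_t-u_t)\nabla_tg]=0.\tag{10}$$

Take for $g$ the logarithm of the density of $X_S$ with respect to $\bigotimes_{i\in S}\nu_i$, and set $g=0$ where this density vanishes. By (7), for $t\in S$,
$$(y_t+1)\,\mathbb P(X_S=y+e_t)=a_tu_t(y)\,\mathbb P(X_S=y).$$
Thus $\nabla_tg=\log u_t$ wherever $u_t>0$.

Wherever $u_t=0$, one has $\chi_tv_t=0$. Indeed, suppose that $\chi_tv_t>0$ at $y$. Then some $z\in\mathcal X$ with restriction $y$ has $\chi_t(z)=1$, and either $\lambda_t>0$, or $z+e_s\in\mathcal X$ for some $s$ with $q(s,t)>0$. In both cases $z+e_t\in\mathcal X$, so $u_t(y)>0$.

Since $h$ is convex with derivative $\log$, the integrand in (10) is therefore at most $\chi_t(h(v_t)-h(u_t))$. It follows that
$$\sum_{t\in S}d_tK_t(S)\le\sum_{t\in S}A_t\mathbb Eh(v_t).\tag{11}$$

It remains to bound $h(v_t)$. From $\log\sigma\le\sigma-1$,
$$h(v_t)=H(v_t|\sigma_t)+v_t\log\sigma_t-\sigma_t+1\le H(v_t|\sigma_t)+(v_t-1)(\sigma_t-1).$$
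The inequality also holds if $\sigma_t=0$, because then $v_t=0$. By (2),
$$A_t(\sigma_t-1)=\sum_{s\in S}q(s,t)a_s(\chi_s-\tau_{i(s)}),$$
so $|\sigma_t-1|\le W_t(S)$. By (5),
$$|v_t-1|\,W_t(S)\le\frac\eta2h(v_t)+\frac{v_t+1}\eta W_t(S)^2.$$
Finally, subadditivity gives $A_tH(v_t|\sigma_t)\le\sum_sq(s,t)a_sH(u_s|b_s)$, and $A_t\mathbb Ev_t=\bar A_t$. Hence $(1-\eta/2)A_t\mathbb Eh(v_t)$ is at most the term of index $t$ on the right of (9). Together with (11), this proves the proposition. □

3.2. *The error bound.* Let $S_\theta$ be a random set, independent of $X$, which contains each node independently with probability $\theta$.

THEOREM 1 (Diverse routing). *Under* (H1), *for all capacities and any solution of* (2),
$$\mathcal E\le\frac{32\sqrt\Gamma}{\eta^3\tau}\sqrt{\delta(\delta+\delta^*)}.$$

PROOF. Introduce the polynomials
$$\Phi(\theta)=\sum_s\kappa_s\mathbb EK_s(S_\theta),\qquad J(\theta)=\sum_s\kappa_s\mathbb EK_s(S_\theta\cup\{i(s)\}).$$
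By (8), $\Phi(0)=\Delta$. By Lemma 2, both polynomials are nondecreasing on $[0,1]$ and $\Phi\le J$.

Write $\partial_iK_s(S)=K_s(S\cup\{i\})-K_s(S\setminus\{i\})$. Differentiation of the product measure (Russo's formula) and the second part of Lemma 2 give
$$\Phi'(\theta)=\sum_i\sum_s\kappa_s\mathbb E\partial_iK_s(S_\theta)\ge\sum_i\sum_{s\notin i}\kappa_s\mathbb E\partial_iK_s(S_\theta).\tag{12}$$
Every term of the last sum is nonnegative.

Apply (9) to $S_\theta$, take expectations and divide by $\theta$. For any set function $F$,
$$\mathbb E[1_{\{i\in S_\theta\}}F(S_\theta)]=\theta\,\mathbb EF(S_\theta\cup\{i\}).$$
Since $d_t\ge\kappa_t$, the left-hand side becomes at least $(1-\eta/2)J(\theta)$.

For the first term on the right, put $q(s,i)=\sum_{t\in i}q(s,t)$. This vanishes if $s\in i$. Under (H1), $q(s,i)\le\delta\kappa_s$ and $\sum_iq(s,i)\le(1-\eta)\kappa_s$. By (12), the first term is
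$$
\begin{aligned}
\sum_{s,i}q(s,i)\,\mathbb EK_s(S_\theta\cup\{i\})&\le\sum_{s,i}q(s,i)\big(\mathbb EK_s(S_\theta)+\mathbb E\partial_iK_s(S_\theta)\big)\\
&\le(1-\eta)\Phi(\theta)+\delta\Phi'(\theta).
\end{aligned}
$$

For the second term, $W_t(S)$ is the sum over $j\in S$ of the numbers $W_t(\{j\})$. These are at most $\delta^*/\tau$, their total is at most $1/\tau$, and $W_t(\{i(t)\})=0$. Hence
$$\mathbb EW_t(S_\theta\cup\{i(t)\})^2\le(\delta^*\theta+\theta^2)/\tau^2.$$
With $C=2\Lambda/(\eta\tau)^2$, Lemma 1 now yields
$$\Big(1-\frac\eta2\Big)J(\theta)\le(1-\eta)\Phi(\theta)+\delta\Phi'(\theta)+C(\delta^*\theta+\theta^2).\tag{13}$$
Similarly, (9) with $S=I$ gives $(1-\eta/2)\Phi(1)\le(1-\eta)\Phi(1)+C$, that is, $\Phi(1)\le2C/\eta$.

Let $k=\eta/(2\delta)$. Since $J\ge\Phi$, inequality (13) implies
$$\big(e^{-k\theta}\Phi(\theta)\big)'\ge-\frac C\delta e^{-k\theta}(\delta^*\theta+\theta^2).$$
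Integrate from $\theta$ to 1 and use $e^{-k}\le2/k^2$. For all $\theta\in[0,1]$,
$$e^{-k\theta}\Phi(\theta)\le\frac{4C}{\eta k^2}+\frac C\delta\Big(\frac{\delta^*}{k^2}+\frac2{k^3}\Big)\le\frac{32C\varepsilon^2}{\eta^3}.\tag{14}$$
At $\theta=0$, this reads $\Delta\le64\Lambda\varepsilon^2/(\eta^5\tau^2)$. Lemma 1 completes the proof. □

3.3. *Asymptotic independence.* The approximation treats the nodes as independent Erlang queues. The same estimates justify this assumption for a sparse sample of nodes. Write $\|\cdot\|$ for the total variation distance and $\mathcal L(\cdot|\cdot)$ for a conditional law.

THEOREM 2. *Under* (H1), *with $S=S_\delta$,*
$$\frac1n\sum_i\mathbb E\big\|\mathcal L(X_i\mid S,X_{S\setminus\{i\}})-\nu_i\big\|\le\frac{60}{\eta^3\tau}\,\frac\Lambda n\,\sqrt{\delta(\delta+\delta^*)}.$$

PROOF. If $\delta\le1/2$, average (13) over $[\delta,2\delta]$. By monotonicity,
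$$J(\delta)/2\le2\Phi(2\delta)+4C\varepsilon^2.$$
Since $2k\delta=\eta\le1$, inequality (14) gives $\Phi(2\delta)\le96C\varepsilon^2/\eta^3$. If $\delta>1/2$, then $J(\delta)\le J(1)=\Phi(1)\le8C\varepsilon^2/\eta$. In both cases
$$J(\delta)\le800\Lambda\varepsilon^2/(\eta^5\tau^2).\tag{15}$$

We now use Stein's method in the generator form of Barbour [3]. Let $L$ be the generator of an isolated queue with capacity $c_i$, arrival rates $(a_s,s\in i)$ and unit service rates. Its invariant law is $\nu_i$.

Couple two such queues, started at $z+e_s$ and $z$, by giving them the same arrivals and letting their common customers leave together. The second queue may accept a customer whom the first rejects. From then on they have equal totals, and their two unmatched customers are made to leave together. The queues therefore meet after an exponential time of mean 1.

Hence, for any set $F$ of states, the solution $g=-\int_0^\infty(e^{rL}1_F-\nu_i(F))\,dr$ of $Lg=1_F-\nu_i(F)$ satisfies $|\nabla_sg|\le1$. For a fixed set $S$, identity (7) gives
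$$\mathbb E[Lg(X_i)\mid X_{S\setminus\{i\}}]=\sum_{s\in i}a_s\mathbb E\big[(\chi_i-u_s^{S\cup\{i\}})\nabla_sg(X_i)\,\big|\,X_{S\setminus\{i\}}\big].$$
The expected distance at node $i$ is thus at most $\sum_{s\in i}a_s\mathbb E|u_s^{S\cup\{i\}}-\chi_i|$. Average over $S$ and sum over $i$. By (6) and Lemma 1, the result is at most
$$\Big(2\sum_s(\bar x_s+a_s)\Big)^{1/2}J(\delta)^{1/2}\le\big(4\Lambda J(\delta)/\eta\big)^{1/2}.$$
The theorem follows from (15). □

**4. Large traffic.** In this section either (H1) or (H2) is assumed, and the routing is arbitrary. Instead of a sample of nodes, a sample of customers is observed.

4.1. *Observing a set of customers.* Fix $\theta\in(0,1)$ and put $\theta_s=\theta\kappa_s/d_s<1$. Given $X$, select each type $s$ customer independently with probability $\theta_s$. Let $Y_s$ be the number selected, and let
$$\widehat X_s=\frac{X_s-Y_s}{1-\theta_s}.$$
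Then $\mathbb E[\widehat X_s|X]=X_s$. Write $\beta(z,y)=\mathbb P(Y=y\mid X=z)$ for the product binomial kernel, and $\hat z_s=(z_s-y_s)/(1-\theta_s)$. Direct computation gives
$$z_s\beta(z-e_s,y)=\hat z_s\beta(z,y),\qquad (y_s+1)\beta(z,y+e_s)=\theta_s\hat z_s\beta(z,y).\tag{16}$$

The letters $u$ and $v$ are now redefined. Put
$$u_s=\frac{\mathbb E[\widehat X_s|Y]}{x_s},\qquad u_s^i=\frac{\mathbb E[\widehat X_s|Y,\chi_i]}{x_s},\qquad R_i(\theta)=\sum_s\kappa_sx_s\mathbb EH(u_s^i|u_s).$$
The sum runs over all types of the network. Thus $R_i$ measures how much the saturation of node $i$ reveals about the unobserved customers.

The next lemma bounds $R_i$ independently of the number of types. Its proof is the binomial counterpart of a formula of Guo, Shamai and Verdú [7] for Poisson channels.

LEMMA 3. *For every node $i$, $\int_0^1R_i(\theta)\,d\theta\le\Gamma\log2$.*

PROOF. Let $\ell(b,y)=\log\mathbb P(\chi_i=b\mid Y=y)$ and $G(\theta)=\mathbb E\ell(\chi_i,Y)$. Then $-\log2\le G\le0$. The support of $(\chi_i,Y)$ does not depend on $\theta$.

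In the derivative of $G$, the term coming from the derivative of $\ell$ vanishes, because conditional probabilities sum to 1. Moreover,
$$\frac{\partial\beta}{\partial\theta_s}(z,y)=z_s\big(\beta(z-e_s,y-e_s)-\beta(z-e_s,y)\big).$$
By the first identity of (16),
$$G'(\theta)=\sum_s\frac{\kappa_s}{d_s}\mathbb E\big[\widehat X_s\big(\ell(\chi_i,Y+e_s)-\ell(\chi_i,Y)\big)\big].$$
By the second, the increment of $\ell$ equals $\log(u_s^i/u_s)$ wherever $u_s^i>0$. Since $\mathbb Eu_s^i=\mathbb Eu_s$,
$$G'(\theta)=\sum_s\frac{\kappa_s}{d_s}x_s\mathbb EH(u_s^i|u_s)\ge R_i(\theta)/\Gamma.$$
Integration gives the lemma. □

PROPOSITION 2 (Entropy balance of a set of customers). *For $0<\theta<1$,*
$$\eta\Delta\le\sum_i\Big(\kappa_i+R_i(\theta)+\frac1\tau\sqrt{\kappa_i\,\mathbb E|X_i|\,R_i(\theta)}\Big).\tag{17}$$

PROOF. The support of $Y$ is $\mathcal X$. For $y\in\mathcal X$, let
$$f(y)=\log\Big(\mathbb P(Y=y)\prod_s\frac{y_s!}{(\theta_sx_s)^{y_s}}\Big),$$
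and set $f=0$ elsewhere. By (16), $\nabla_tf(Y)=\log u_t$ wherever $u_t>0$.

The function $g(z)=\sum_y\beta(z,y)f(y)$ satisfies $\nabla_tg(z)=\theta_t\sum_y\beta(z,y)\nabla_tf(y)$. By (1) and (16), the relation $\mathbb E\Omega g(X)=0$ becomes
$$\sum_t\theta_t\,\mathbb E\Big[\Big(\chi_t\Big(\lambda_t+\sum_sq(s,t)\widehat X_s\Big)-d_t\widehat X_t\Big)\nabla_tf(Y)\Big]=0.$$
For $t\in i$, define $v_t$ by $A_tv_t=\lambda_t+\sum_sq(s,t)x_su_s^i$. Since $\theta_tA_t=\theta\kappa_ta_t$, conditioning gives
$$\sum_i\sum_{t\in i}\kappa_ia_t\,\mathbb E[(\chi_iv_t-\tau_iu_t)\nabla_tf(Y)]=0.\tag{18}$$

As in Proposition 1, $\chi_iv_t=0$ wherever $u_t=0$. Indeed, suppose that $\chi_iv_t>0$ with positive probability on $\{Y=y\}$. Then some $z\ge y$ in $\mathcal X$ has $\chi_i(z)=1$, and either $\lambda_t>0$, or $z_s>y_s$ for some $s$ with $q(s,t)>0$. One transition leads from $z$ to a state above $y+e_t$, so $u_t(y)>0$.

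One has $v\log u\le h(v)+u-1$ by (5), and $u\log u=h(u)+u-1$. The integrand in (18) is therefore at most
$$\chi_ih(v_t)-\tau_ih(u_t)+(\chi_i-\tau_i)(u_t-1).$$
When $u_t=0$, both the integrand and this bound vanish. Consequently,
$$\sum_t\kappa_tx_t\mathbb Eh(u_t)\le\sum_t\kappa_ta_t\mathbb Eh(v_t)+\sum_i\frac{\kappa_i}{\tau_i}T_i,\tag{19}$$
where $T_i=\sum_{t\in i}x_t\mathbb E[(\chi_i-\tau_i)(u_t-1)]$.

Consider the first sum on the right. By (2) and convexity, $A_th(v_t)\le\sum_sq(s,t)x_sh(u_s^i)$ for $t\in i$. Since $u_s=\mathbb E[u_s^i|Y]$,
$$\mathbb Eh(u_s^i)=\mathbb Eh(u_s)+\mathbb EH(u_s^i|u_s).$$
With (4), it follows that
$$\sum_t\kappa_ta_t\mathbb Eh(v_t)\le(1-\eta)\sum_s\kappa_sx_s\mathbb Eh(u_s)+\sum_iR_i(\theta).\tag{20}$$

To bound $T_i$, put $m_i=\sum_{t\in i}x_t\le c_i$ and write $u_t-1=(u_t^i-1)+(u_t-u_t^i)$. The first part contributes
$$\mathbb E[(\chi_i-\tau_i)(|X_i|-m_i)].$$
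This integrand is nonpositive when node $i$ is full. Otherwise it is at most $(1-\tau_i)(c_i-m_i)$, which is at most $\tau_i$ by Proposition A.1.

The variable $u_t-u_t^i$ is centered. By (6), the second part contributes at most
$$\frac12\sum_{t\in i}x_t\mathbb E|u_t-u_t^i|\le\sqrt{\mathbb E|X_i|\,R_i(\theta)/\kappa_i}.$$

Insert these bounds and (20) into (19). This shows that $\eta\sum_s\kappa_sx_s\mathbb Eh(u_s)$ is at most the right-hand side of (17). Finally, $x_s\mathbb Eh(u_s)\ge H(\bar x_s|x_s)$ by Jensen's inequality. □

4.2. *The error bound.* Define the mean traffic per node by
$$N=\frac\Lambda{n\Gamma}.$$
It is the mean number of new calls per node during the shortest of the mean sojourn times $1/d_s$.

THEOREM 3 (Large traffic). *Under* (H1) *or* (H2), *for any routing and any solution of* (2),
$$\mathcal E\le\frac{7\sqrt\Gamma}{\eta^{5/4}\sqrt\tau}\,N^{-1/4}.$$

PROOF. By Lemma 1, $\mathcal E\le\sum_s\bar A_s/\Lambda\le1/\eta$, so one may assume $N\ge1$. The same lemma gives
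$$\sum_i\kappa_i\mathbb E|X_i|\le\sum_sd_s\bar x_s\le\Lambda/\eta.$$
Integrate (17) over $\theta\in(0,1)$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\eta\Delta\le2\Gamma n+\frac1\tau\sqrt{\frac{\Lambda\Gamma n}\eta}=\Lambda\Big(\frac2N+\frac1{\tau\sqrt{\eta N}}\Big)\le\frac{3\Lambda}{\tau\sqrt{\eta N}}.$$
The result follows from Lemma 1, since $4\sqrt3<7$. □

Under Kelly's scaling, $\eta$ and $\Gamma$ are fixed, $N$ grows linearly, and $\tau$ is bounded below by (3) and Lemma 1. The networks of [1] with positive termination rates are thus a special case. Theorem 3 also allows their nodes, classes and routes to change along the sequence.

The two regimes can be combined in a single criterion.

COROLLARY 1. *Under* (H1), *there is a constant $M$, depending only on $\eta$, $\Gamma$ and $\tau$, such that*
$$\mathcal E\le M(\delta/N)^{1/6}.$$

PROOF. Use Theorems 1 and 3, the bound $\varepsilon\le\sqrt{2\delta}$, and the inequality $\min(u,v)\le u^{1/3}v^{2/3}$. □

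**5. Two examples.**

5.1. *The order of Theorem 1 is attained.* Take $n\ge2$ nodes of capacity 1, with one type per node, $\lambda_s=\mu_s=\gamma_s=1$ and uniform routing to the other nodes. Then $\delta=1/(n-1)$ and $\delta^*\le\delta$. Equations (2) are solved by $x_s=x=\sqrt2-1$ and $\tau_i=1-x$. Theorem 1 gives $\mathcal E=O(1/n)$.

The total number of customers is a birth and death process. Its invariant law is proportional to
$$\binom nk\prod_{l<k}\Big(1+\frac l{n-1}\Big)^{-1}.$$
By Laplace's method, its mean $n\bar x$ satisfies $\bar x\to x$, and its variance is asymptotic to $n\sigma^2$, where
$$\sigma^{-2}=\frac1x+\frac1{1-x}+\frac1{1+x}.$$
By exchangeability, $n\operatorname{Cov}(X_1,X_2)\to\sigma^2-x(1-x)<0$.

Balancing arrivals and departures gives $1-\bar x=\bar x+\mathbb E[X_1X_2]$. Since $1-x=x+x^2$,
$$(x-\bar x)(2+x+\bar x)=\operatorname{Cov}(X_1,X_2).$$
Finally,
$$\mathcal E=|(1-x)(1+\bar x)-2\bar x|=(1+x)|\bar x-x|.$$
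Hence $\mathcal E/\delta$ has a positive limit.

5.2. *A condition on dwell rates is necessary.* Take two groups of $m\ge2$ nodes, each node having capacity $c$. New customers arrive at every node at rate $400c$. A customer visits its arrival node, then another node of the same group, then a node of the other group. All choices are uniform.

During the first two visits $\gamma_s=\mu_s=400$. During the last, $\gamma_s=0$ and $\mu_s=1$. Neither (H1) nor (H2) holds, and
$$\eta=1/2,\qquad\Gamma=800,\qquad\delta=1/(m-1),\qquad N=c/2.$$

Look for a solution of (2) with acceptance probability $\tau_1$ in the first group and $\tau_2$ in the second. The load of a node of the first group is
$$c\Big(\frac12+\frac{\tau_1}4+100\tau_2^2\Big),$$
and symmetrically for the second group.

If $\tau_1\ge1/2$ and $\tau_2\le1/20$, the first load is at most $c$ and the second is at least $25c$. By (3), the fixed point map preserves $[1/2,1]\times[0,1/20]$. It therefore has a fixed point there, for which $\tau\ge1/102$.

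The true blocking probability of new calls is the same in both groups, by symmetry. Hence
$$\mathcal E\ge\frac12\Big(\frac12-\frac1{20}\Big)>\frac15$$
for all $m$ and $c$. The bounds of Theorems 1 and 3 both fail when $m$ and $c$ are large.

## APPENDIX

The following facts concern a single Erlang queue. Let $c\ge1$, and let $a_s>0$ be finitely many loads with sum $a$. Put
$$\tau=1-\operatorname{Erl}(a,c),\qquad x_s=\tau a_s,\qquad m=\tau a.$$
States are vectors $z$ of nonnegative integers with $|z|=\sum_sz_s\le c$.

PROPOSITION A.1.

1. *For any real numbers $(\alpha_s)$, there are functions $\varphi_s$ such that, for every state $z$,*
$$\sum_sz_s\varphi_s(z-e_s)-1_{\{|z|<c\}}\sum_sa_s(e^{\varphi_s(z)}-1)\ge\sum_s\big(\alpha_sz_s-x_s(e^{\alpha_s}-1)\big).\tag{A.1}$$
2. *One has $(1-\tau)(c-m)\le\tau$.*

PROOF. Let $\nu$ be the Poisson law with parameter $a$, conditioned on $\{0,\dots,c\}$. Its mean is $m$. Define $\psi$ on $\{0,\dots,c\}$ by
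$$a\nu(k)\psi(k)=\sum_{l\le k}(m-l)\nu(l).$$
These partial sums first increase and then decrease to 0. Hence $\psi\ge0$ and $\psi(c)=0$. Since $a\nu(k-1)=k\nu(k)$,
$$a\psi(k)=m-k\big(1-\psi(k-1)\big),\qquad0\le k\le c,\tag{A.2}$$
the last term being absent for $k=0$. By induction on $k$, it follows that
$$0\le\psi(k)\le m/a\le1.\tag{A.3}$$

Define $\alpha$ by $ae^\alpha=\sum_sa_se^{\alpha_s}$, and set
$$\varphi_s(z)=\alpha_s-\alpha\big(1-\psi(|z|)\big).$$
Let $k=|z|$. By (A.2),
$$\sum_sz_s\varphi_s(z-e_s)=\sum_s\alpha_sz_s-\alpha\big(m-a\psi(k)\big).$$
Since $\psi(c)=0$,
$$1_{\{k<c\}}\sum_sa_s(e^{\varphi_s(z)}-1)=a\big(e^{\alpha\psi(k)}-1\big).$$
The left-hand side of (A.1) is therefore
$$\sum_s\alpha_sz_s-\alpha m-a\big(e^{\alpha\psi(k)}-1-\alpha\psi(k)\big).$$
The function $r\mapsto e^r-1-r$ is convex, nonnegative and zero at 0. By (A.3),
$$a\big(e^{\alpha\psi(k)}-1-\alpha\psi(k)\big)\le a\psi(k)(e^\alpha-1-\alpha)\le m(e^\alpha-1-\alpha).$$
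Inequality (A.1) follows, because $m(e^\alpha-1)=\sum_sx_s(e^{\alpha_s}-1)$.

For the second claim, the relation $k\nu(k)=a\nu(k-1)$ gives
$$\sum_kk(k-1)\nu(k)=a\big(m-c(1-\tau)\big).$$
The variance of $\nu$ is thus $m-a(1-\tau)(c-m)$. It is nonnegative and $m=a\tau$, which proves the claim. □
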